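\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{cor}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newcommand{\Z}[1]{\langle #1\rangle}

\begin{document}

\title{Error Correction and Error Propagation in Constrained Codes for Rank Modulation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Buzaglo and Yaakobi studied two constraints on permutations that mitigate inter-cell interference in flash memories, the two-neighbor $k$-constraint and its asymmetric version. For $k=\lceil n^\epsilon\rceil$ their capacities are $(1+\epsilon)/2$ and $1$.

This paper shows how far these results can be improved in the presence of errors. For $k=o(n)$ and minimum inversion distance $d=o(n^2)$, the asymmetric constraint costs $\log_2\ln\min\{n/k,n^2/d\}-1+o(1)$ bits per cell relative to optimal unconstrained codes, up to a factor $1+o(1)$ in $d$. When the Kendall's $\tau$ metric is applied to the permutations rather than to their inverses, we find the optimal code size to within $O(1)$ bits per cell for both constraints (with $k=o(n)$ in the asymmetric case). Finally, we find the order of the least worst-case error propagation, in the inversion distance, of an encoder of fixed rate $R$ from permutations to constrained permutations. For the asymmetric constraint, with $k=o(n)$, $1/2\le R<1$ and $n$ large, it is $\Theta(1/(1-R))$. For the two-neighbor constraint, with $k=\lceil n^\epsilon\rceil$, $0<\epsilon<1$ and $1/2<R<(1+\epsilon)/2$, it is $\Theta(n^{(1-\epsilon)(1-1/(2R))})$.
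\end{abstract}

\section{Introduction}
A flash memory stores data in the charge levels of its cells, and these levels are hard to program precisely. The \textbf{\emph{rank modulation}} scheme~\cite{JMSB09} therefore uses only their relative order. A block of $n$ cells holds a permutation $\sigma\in S_n$, where $\sigma(i)$ is the rank of the $i$-th cell.

Dense memories also suffer from inter-cell interference, in which highly charged cells raise the level of a cell next to them. Sala and Dolecek~\cite{SaDo13} addressed this by bounding the rank difference of every two adjacent cells. Buzaglo and Yaakobi~\cite{BY14,BY16} analyzed two weaker requirements. In the \textbf{\emph{two-neighbor $k$-constraint}}, each inner cell has a neighbor whose rank is within $k$ of its own. In the \textbf{\emph{asymmetric two-neighbor $k$-constraint}}, no cell is more than $k$ below both of its neighbors. Gabrys and Milenkovic~\cite{GM16} later combined the first of these with a balancing constraint.

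For $k=\lceil n^{\epsilon_1}\rceil$, the capacities of the two constraints are $(1+\epsilon_1)/2$ and $1$~\cite{BY14}. The same paper treats constrained codes with minimum distance $d=\lceil n^{\epsilon_2}\rceil$. The metric there is the \emph{inversion distance}, which is the Kendall's $\tau$ distance of the inverse permutations. The capacities do not change for $\epsilon_2\le1$. For $1<\epsilon_2\le2$, the first becomes
\begin{equation}\label{eq:BY}
\max\Big\{\frac32+\frac{\epsilon_1}2-\epsilon_2,\ 1-\frac{\epsilon_2}2\Big\},
\end{equation}
and the second becomes $2-\epsilon_2$, which is also the unconstrained capacity found by Barg and Mazumdar~\cite{BM10}. As far as we know, these are the best published results on error correction under the two constraints.

A capacity fixes the size of a code only to within $o(\log n)$ bits per cell, and it does not say whether data can be encoded robustly at rates close to it. This work makes three contributions.

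First, we find the cost of the asymmetric constraint in the inversion distance. For $k=o(n)$ and $d=o(n^2)$ it is
$$\log\ln\min\{n/k,\ n^2/d\}-1+o(1)$$
bits per cell, up to a factor $1+o(1)$ in the distance (Theorem~\ref{th:BI}). The cost is measured against optimal unconstrained codes, and the proof does not need to know their size.

Second, we treat the Kendall's $\tau$ metric itself, where an error exchanges the contents of two adjacent cells. For the two-neighbor constraint we find the optimal code size to within $O(1)$ bits per cell (Theorem~\ref{th:AK}). The resulting capacity is strictly larger than~\eqref{eq:BY} for all $0<\epsilon_1<1<\epsilon_2<2$. For the asymmetric constraint with $k=o(n)$, the redundancy of the constraint and that of error correction no longer add. To within $O(1)$ bits per cell, only the larger of the two is paid (Theorem~\ref{th:BK}).

Third, we study encoders from $S_m$, $m=\lceil Rn\rceil$, to constrained permutations, and the factor by which decoding may multiply the number of errors. For the asymmetric constraint with $k=o(n)$ and fixed $1/2\le R<1$, the best factor is $\Theta(1/(1-R))$ for large $n$ (Theorem~\ref{th:propB}). Hence the capacity $1$ cannot be attained with bounded error propagation. For the two-neighbor constraint with $k=\lceil n^\epsilon\rceil$, $0<\epsilon<1$, every fixed rate strictly between $1/2$ and the capacity forces a factor polynomial in $n$, and we determine its order (Theorem~\ref{th:propA}).

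Section~\ref{sec:def} contains the definitions and the common tools. Sections~\ref{sec:sym} and~\ref{sec:asym} treat error-correcting codes under the two constraints, and Section~\ref{sec:prop} treats error propagation.

\section{Definitions and Notations}\label{sec:def}
We write $[n]=\{1,\ldots,n\}$ and $\Z{q}=\{0,\ldots,q-1\}$, and $\|\cdot\|$ denotes the Manhattan norm. The base of $\log$ is $2$. In asymptotic statements the parameters are functions of $n$, and $n$ is assumed to be large. We write $F\approx G$ if $2^{-cn}\le F/G\le2^{cn}$ for an absolute constant $c$.

\begin{definition}[\cite{BY14}]
The set $A_{n,k}$ consists of all $\sigma\in S_n$ such that
$$\min\{|\sigma(i-1)-\sigma(i)|,\ |\sigma(i+1)-\sigma(i)|\}\le k$$
for $2\le i\le n-1$. This is the \textbf{two-neighbor $k$-constraint}. The same condition without the absolute values is the \textbf{asymmetric two-neighbor $k$-constraint}, and it defines the set $B_{n,k}$.
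\end{definition}

The \emph{inversion distance} $d_I(\sigma,\pi)$ is the number of pairs of cells that $\sigma$ and $\pi$ order differently. The \emph{Kendall's $\tau$ distance} is $d_K(\sigma,\pi)=d_I(\sigma^{-1},\pi^{-1})$. Diaconis and Graham~\cite{DiGr77} proved that
\begin{equation}\label{eq:DG}
d_I(\sigma,\pi)\le\|\sigma-\pi\|\le2d_I(\sigma,\pi).
\end{equation}
For $X\subseteq S_n$ and a real $d>0$, let $E_I(X,d)$ and $E_K(X,d)$ be the largest sizes of codes in $X$ with minimum distance at least $d$ in the two metrics. The unconstrained optimum is
$$M(n,d)=E_I(S_n,d)=E_K(S_n,d).$$

Our main tool is a partition of $S_n$ into classes. Similar block quantizers are used for the lossy compression of permutations in~\cite{WMW15}.

\begin{definition}
For $a\in[n]$ let $Q_a(\sigma)=(\lceil\sigma(i)/a\rceil)_{i\in[n]}$. A \textbf{rank class} of width $a$ consists of all permutations with a given value of $Q_a(\sigma)$. A \textbf{position class} of width $a$ consists of all permutations with a given value of $Q_a(\sigma^{-1})$. The number of rank classes of width $a$ that meet $X$ is denoted by $N_a(X)$.
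\end{definition}

Thus, if the cells are cut into consecutive \emph{blocks} of length $a$, a position class specifies the block of each rank. For example, for $a=2$ the permutation $[3,6,1,2,5,4]$ shares its rank class with $[4,5,2,1,6,3]$ and its position class with $[6,3,2,1,4,5]$.

A rank class has diameter at most $n(a-1)/2$ in $d_I$. Its size is $h(n,a)=a!^{\lfloor n/a\rfloor}s!$, where $s=n\bmod a$. Since $a!\ge(a/e)^a$ and $a^se^{-a}\le s!\le a!^{s/a}$,
\begin{equation}\label{eq:h}
(a/e^2)^n\le h(n,a)\le a!^{n/a}\le a^n.
\end{equation}
We also use that at most $\binom{2n+s}{s}$ vectors in $\mathbb Z^n$ have norm at most $s$. This follows by splitting a vector into its positive and negative parts.

\begin{lemma}\label{lem:sep}
Let $\theta=d/(na)$, $s=\lfloor(4\sqrt\theta+2\theta)n\rfloor$ and $\Delta=\binom{2n+s}{s}$. Among any $N$ rank classes of width $a$, there are at least $N/\Delta$ whose pairwise inversion distances are at least $d$. Moreover, $\Delta\le2^{8n}$ if $\theta\le1$, $\Delta=2^{O(n)}$ if $\theta=O(1)$, and $\Delta=2^{o(n)}$ if $\theta=o(1)$.
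\end{lemma}
\begin{proof}
Suppose that $d_I(\sigma,\pi)<d$, so that $\|\sigma-\pi\|\le2\theta na$. The norm $\|Q_a(\sigma)-Q_a(\pi)\|$ counts the pairs $(i,t)$ with
$$\min\{\sigma(i),\pi(i)\}\le ta<\max\{\sigma(i),\pi(i)\}.$$
Let $w=a\sqrt\theta$. For each $t$, at most $2w$ of these pairs have $|\sigma(i)-\pi(i)|\le w$, which gives at most $2\sqrt\theta n$ pairs in total. At most $2\sqrt\theta n$ cells have $|\sigma(i)-\pi(i)|>w$, and each of them is in at most $|\sigma(i)-\pi(i)|/a+1$ pairs. Hence $\|Q_a(\sigma)-Q_a(\pi)\|\le s$.

It follows that each class is at distance less than $d$ from at most $\Delta$ classes, itself included, and a greedy choice proves the claim. The estimates of $\Delta$ are standard.
\end{proof}

\begin{lemma}\label{lem:tools}
Let $X\subseteq S_n$ and $a\in[n]$.
\begin{enumerate}
\item If $a=\lceil d/n\rceil$, then
$$2^{-8n}N_a(X)\le E_I(X,d)\le N_a(X).$$
\item If $d=o(na)$, then
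$$E_I(X,d)\le2^{o(n)}M(n,d)\,\frac{N_a(X)h(n,a)}{n!}.$$
\item For every $d$, $E_I(X,d)\ge M(n,d)|X|/n!$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) A class has diameter less than $d$, so it holds at most one codeword. The lower bound follows from Lemma~\ref{lem:sep}.

2) Renaming the cells preserves $d_I$ and can take any rank class to any other. Hence the largest size $\mu$ of a code with distance $d$ inside a class is the same for all classes, and $E_I(X,d)\le\mu N_a(X)$. Now apply Lemma~\ref{lem:sep} to all $n!/h(n,a)$ classes, and place a code of size $\mu$ in each chosen class. This gives $M(n,d)\ge2^{-o(n)}\mu\,n!/h(n,a)$.

3) This is the Elias--Bassalygo averaging argument. Rename the cells of an optimal code uniformly at random. Each codeword falls in $X$ with probability $|X|/n!$.
\end{proof}

By taking inverses, both lemmas also hold for $d_K$ and position classes. Part 1 with $X=S_n$, together with~\eqref{eq:h}, gives the familiar estimate (compare~\cite{BM10})
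\begin{equation}\label{eq:M}
\Big(\frac{n}{2^{10}\lceil d/n\rceil}\Big)^n\le M(n,d)\le\Big(\frac{e^2n}{\lceil d/n\rceil}\Big)^n
\end{equation}
for $d\le n^2$. The lower bound holds trivially for larger $d$.

As in~\cite{BY14}, our constructions use adjacent pairs of close ranks. Let $P_{r,k}$ be the set of all $\rho\in S_{2r}$ with $|\rho(2j-1)-\rho(2j)|\le k$ for every $j\in[r]$. For $\tau_1,\tau_2\in S_r$ define
$$\tau_1*\tau_2=[2\tau_1(1)-1,2\tau_2(1),\ldots,2\tau_1(r)-1,2\tau_2(r)].$$

\begin{lemma}\label{lem:pairs}
If $\tau_1,\tau_2$ share a rank class of width $b\le\lceil k/2\rceil$, then $\tau_1*\tau_2\in P_{r,k}$. Consequently,
$$|P_{r,k}|\ge(r\min\{k,r\}/41)^r.$$
\end{lemma}
\begin{proof}
The entries of a pair differ by at most $2b-1\le k$. For $b=\min\{\lceil k/2\rceil,r\}$ there are $r!\,h(r,b)\ge(rb/e^3)^r$ choices of $(\tau_1,\tau_2)$, and $2e^3<41$.
\end{proof}

\section{The Two-Neighbor Constraint}\label{sec:sym}
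This section estimates $E_K(A_{n,k},d)$. By Lemma~\ref{lem:tools}, it suffices to count the position classes that meet $A_{n,k}$. We begin with a construction that meets many classes, and then prove a matching upper bound.

Throughout the section, $1\le k\le n$, $1\le d\le\binom n2$, $a=\lceil d/n\rceil$ and $q=n/a$. Note that $q\ge2$.

\begin{construction}\label{con:sym}
Let $r=\lfloor q/2\rfloor$ and $\rho_1,\ldots,\rho_a\in P_{r,k}$. For $j\in[r]$ and $t\in[a]$, give the cells $2a(j-1)+2t-1$ and $2a(j-1)+2t$ the ranks
$$2r(t-1)+\rho_t(2j-1)\quad\text{and}\quad 2r(t-1)+\rho_t(2j).$$
Give each cell $i>2ra$ the rank $i$.
\end{construction}

For example, for $n=8$ and $a=r=k=2$, the choice $\rho_1=[1,3,4,2]$, $\rho_2=[4,3,1,2]$ yields $[1,3,8,7,4,2,5,6]$.

\begin{lemma}\label{lem:Alow}
The permutations of Construction~\ref{con:sym} belong to $A_{n,k}$. They meet at least $2^{-O(n)}(q\min\{k,q\})^{n/2}$ position classes of width $a$.
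\end{lemma}
\begin{proof}
A cell $i\le2ra$ is within $k$ of the other cell of its pair, and a cell $2ra<i<n$ is within $1$ of the next cell. Hence the constraint holds.

The position class reveals the index $j$ of every rank in $[2ra]$. It therefore determines each $\rho_t$ up to the order inside its pairs. By Lemma~\ref{lem:pairs} and since $r\ge q/4$, the number of classes is at least
$$(2^{-r}|P_{r,k}|)^a\ge(q\min\{k,q\}/1312)^{ra}.$$
Finally, $n/2-a\le ra\le n/2$ and $q^{2a}=q^{2n/q}\le4^n$.
\end{proof}

A cell $i$ is called a \textbf{leader} of $\sigma$ if $i=1$ or $|\sigma(i)-\sigma(i-1)|>k$. If $\sigma\in A_{n,k}$, then no two consecutive cells among $2,\ldots,n$ are leaders, so $\sigma$ has at most $n/2+1$ leaders.

\begin{lemma}\label{lem:Aup}
The set $A_{n,k}$ meets at most $2^{O(n)}(q\min\{k,q\})^{n/2}$ position classes of width $a$.
\end{lemma}
\begin{proof}
There are at most $(2q)^n$ classes altogether, which settles the case $k\ge q$.

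Let $k<q$. For $\sigma\in A_{n,k}$, record the set of ranks held by leaders and the block of each such rank. For every other rank, record the rank in the preceding cell (at most $2k$ options) and whether the two cells lie in the same block. These data determine the block of every rank. Hence the number of classes is at most
$$2^n\max_{c\le n/2+1}(2q)^c(4k)^{n-c}\le8^n n\,(qk)^{n/2}.\qedhere$$
\end{proof}

Lemmas~\ref{lem:tools}, \ref{lem:Alow} and~\ref{lem:Aup} give the result of this section.

\begin{theorem}\label{th:AK}
For $1\le k\le n$, $1\le d\le\binom n2$ and $q=n/\lceil d/n\rceil$,
$$E_K(A_{n,k},d)\approx(q\min\{k,q\})^{n/2}.$$
\end{theorem}

\begin{cor}
Let $k=\lceil n^{\epsilon_1}\rceil$ and $d=\lceil n^{\epsilon_2}\rceil$, where $0\le\epsilon_1\le1$ and $0\le\epsilon_2<2$. Then $\log E_K(A_{n,k},d)/\log n!$ tends to
$$\begin{cases}
\frac{1+\epsilon_1}2,&0\le\epsilon_2\le1,\\
1+\frac{\epsilon_1-\epsilon_2}2,&1<\epsilon_2\le2-\epsilon_1,\\
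2-\epsilon_2,&2-\epsilon_1<\epsilon_2<2.
\end{cases}$$
\end{cor}

For $0<\epsilon_1<1<\epsilon_2<2$, each of the last two expressions exceeds both terms of~\eqref{eq:BY}. In the third range the capacity equals the unconstrained one.

\section{The Asymmetric Two-Neighbor Constraint}\label{sec:asym}
We now compare codes in $B_{n,k}$ with unconstrained codes, first in the inversion distance and then in the Kendall's $\tau$ metric. The lower bounds use the following variant of~\cite[Construction~2]{BY14}, in which the entries of a pair may differ by more than $1$. For a set $I$, the lists $I^\nearrow$ and $I^\searrow$ contain its elements in increasing and in decreasing order.

\begin{construction}\label{con:asym}
Let $2r\le n'\le n$ and $\rho\in P_{r,K}$. Let $I_1,\ldots,I_{2r}$ be a partition of $\{2r+1,\ldots,n'\}$ into possibly empty sets. Form $\sigma\in S_n$ by concatenating the lists
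$$[I_{2j-1}^\searrow,\ \rho(2j-1),\ \rho(2j),\ I_{2j}^\nearrow],\qquad j=1,\ldots,r,$$
and then appending $n'+1,\ldots,n$.
\end{construction}

Every entry larger than $2r$ has a smaller neighbor, and every other entry has a neighbor within $K$. Thus $\sigma\in B_{n,K}$. For example, $\rho=[1,3,4,2]$ and the sets $\{6\}$, $\{5,9\}$, $\{7\}$, $\{8\}$ yield $[6,1,3,5,9,7,4,2,8]\in B_{9,2}$.

The upper bounds rely on the next lemma.

\begin{lemma}\label{lem:count}
For $1\le k<n$ and $T=\ln(n/k)$,
$$|B_{n,k}|\le n^2\,n!\,\Big(\frac{2e^{1/T}}{T-\ln T}\Big)^n.$$
\end{lemma}
\begin{proof}
A \emph{valley} is an inner cell that is lower than both of its neighbors. Let $\sigma\in B_{n,k}$ have $r-1$ valleys. Deleting them leaves $r$ segments, each made of an increasing piece followed by a possibly empty decreasing piece.

Go over the remaining cells from lowest to highest, and record the piece that contains each. This determines their relative order and the positions of the valleys. Next, restore the valleys from left to right. For each valley, record a neighbor that is higher by at most $k$, and the number of cells already present that are ranked strictly between the two. This gives at most $2k$ options per valley and determines $\sigma$. Hence the number of such $\sigma$ is at most
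$$(2r)^{n-r+1}(2k)^{r-1}\le n(2r)^n(k/r)^r=n(2n)^ne^{n\varphi},$$
where $x=r/n$ and $\varphi=\ln x-xT+x\ln(1/x)$.

Since $x\ln(1/(xT))\le1/T$, we have
$$\varphi\le\ln x-x(T-\ln T)+\frac1T\le-1-\ln(T-\ln T)+\frac1T.$$
It remains to sum over $r\le n$ and use $(n/e)^n\le n!$.
\end{proof}

Two permutations in a rank class of width $a$ differ by less than $a$ in every entry. A rank class that meets $B_{n,k}$ is therefore contained in $B_{n,k+2a}$, and so
\begin{equation}\label{eq:thick}
N_a(B_{n,k})\,h(n,a)\le|B_{n,k+2a}|.
\end{equation}

The lower bound in the next theorem starts from a code that satisfies a weaker constraint and moves each codeword a short distance into $B_{n,1}$. Spending part of the minimum distance on such a move is the idea of quantized-constraint concatenation~\cite{EMS23}.

\begin{theorem}\label{th:BI}
Let $k=o(n)$ and $1\le d=o(n^2)$. Set $K=\max\{k,\lceil d/n\rceil\}$, $T=\ln(n/K)$ and $d'=(1+4/T)d$. Then
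\begin{align*}
E_I(B_{n,k},d)&\ge M(n,d')\Big(\frac{2-o(1)}T\Big)^n,\\
E_I(B_{n,k},d)&\le M(n,d)\Big(\frac{2+o(1)}T\Big)^n.
\end{align*}
\end{theorem}
\begin{proof}
Note that $T\to\infty$ and $T\le\ln n$. Let $r=\lfloor n/T\rfloor$, so that $K=ne^{-T}\le r$. Let $X$ be the set of all permutations given by Construction~\ref{con:asym} with these $r$ and $K$, and with $n'=n$.

A member of $X$ determines $\rho$. It also determines the partition, except for the set that receives the largest element of each $I_{2j}\cup I_{2j+1}$. Thus, by Lemma~\ref{lem:pairs},
$$|X|\ge2^{-r}\Big(\frac{rK}{41}\Big)^r(2r)^{n-2r}=(2r)^n\Big(\frac K{328r}\Big)^r.$$
Since $(K/r)^r\ge e^{-Tr}\ge e^{-n}$ and $r=o(n)$, we get $|X|\ge n!((2-o(1))/T)^n$. By Lemma~\ref{lem:tools}(3), $X$ contains a code of the required size with distance $d'$. If $K=k$, this proves the lower bound.

Otherwise $K-1<d/n$, and we modify each codeword as follows. Number the pairs of $\rho$ so that their smaller entries are $\mu_1<\cdots<\mu_r$. All ranks below $\mu_j$ lie in the first $j-1$ pairs, and all $2j$ entries of the first $j$ pairs are at most $\mu_j+K$. Hence
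$$2j-K\le\mu_j\le2j-1.$$
Replace the smaller entry of the $j$-th pair by $2j-1$ and the larger one by $2j$. The new $\rho$ is in $P_{r,1}$, so the new codeword is in $B_{n,1}\subseteq B_{n,k}$. Each of the $2r$ entries changes by at most $K-1$. By~\eqref{eq:DG}, the codeword moves a distance of at most $2r(K-1)\le2d/T$. The new codewords are thus at distance at least $d'-4d/T=d$ from each other, which proves the lower bound.

For the upper bound, let $a=\lceil KT\rceil=o(n)$. Then $d\le nK=o(na)$, so Lemma~\ref{lem:tools}(2) and~\eqref{eq:thick} give
$$E_I(B_{n,k},d)\le2^{o(n)}M(n,d)\,|B_{n,k+2a}|/n!.$$
As $\ln(n/(k+2a))=T-O(\ln T)$, Lemma~\ref{lem:count} completes the proof.
\end{proof}

\begin{remark}
The two bounds involve $M$ at the distances $d$ and $d'=(1+o(1))d$. By~\eqref{eq:M} these two values agree to within $2^{O(n)}$, and we do not claim that they agree to within $2^{o(n)}$. Note also that the bounds are the same for all $k\le d/n$. In this range the strictest constraint, $k=1$, has the same asymptotic cost as any other.
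\end{remark}

In the Kendall's $\tau$ metric the situation is different. The constraint forces long monotone runs, and such runs already protect against exchanges of adjacent cells.

\begin{theorem}\label{th:BK}
Let $k=o(n)$, $T=\ln(n/k)$ and $1\le d\le\binom n2$. Then
$$E_K(B_{n,k},d)=2^{-O(n)}\min\{|B_{n,k}|,\ M(n,d)\}.$$
Moreover, the following hold.
\begin{enumerate}
\item If $d=o(nT)$, then $E_K(B_{n,k},d)\ge2^{-o(n)}|B_{n,k}|$.
\item If $nT=o(d)$, then $E_K(B_{n,k},d)\ge2^{-o(n)}M(n,d')$ for some $d'=(1+o(1))d$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $a$ be an integer with $T/2\le a\le T^2+1$, and let $r=\lfloor n/(2a)\rfloor$. Then $k\le r=o(n)$ and $ra^2\ge n$. Let $G\subseteq B_{n,k}$ consist of the permutations of Construction~\ref{con:asym} with $K=k$, $n'=2ra$ and $|I_j|=a-1$ for all $j$.

In a member of $G$, each block of length $a$ is monotone, in a direction that depends only on the block. Hence distinct members lie in distinct position classes of width $a$. The union $Y$ of these classes satisfies
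$$|Y|\ge|G|\,a!^{2r}=|P_{r,k}|\,(n'-2r)!\,a^{2r}.$$
Since $n!\le(n'-2r)!\,n^{2r+2a}$, Lemma~\ref{lem:pairs} gives
\begin{equation}\label{eq:Y}
\frac{|Y|}{n!}\ge n^{-2a}\Big(\frac{rka^2}{41n^2}\Big)^r\ge2^{-o(n)}e^{-nT/(2a)}.
\end{equation}

Suppose that $d=O(nT)$, and take $a=\lceil T/2\rceil$. By~\eqref{eq:h}, $h(n,a)\le2^{o(n)}(a/e)^n$. Hence, by~\eqref{eq:Y} and Lemma~\ref{lem:count},
$$|G|=\frac{|Y|}{h(n,a)}\ge2^{-o(n)}n!\Big(\frac2T\Big)^n\ge2^{-o(n)}|B_{n,k}|.$$
By Lemma~\ref{lem:sep}, $G$ contains a code with distance $d$ and size at least $2^{-O(n)}|G|$. If $d=o(nT)$, the size is at least $2^{-o(n)}|G|$, which proves 1).

Suppose that $nT=o(d)$, and take $a=\lceil\min\{T^2,\sqrt{Td/n}\}\rceil$. Then $T=o(a)$ and $na=o(d)$. By~\eqref{eq:Y} and Lemma~\ref{lem:tools}(3), $Y$ contains a code with distance $d'=d+na$ and size at least $2^{-o(n)}M(n,d')$. Replace each codeword by the member of $G$ in its class. Each codeword moves by less than $na/2$, which proves 2). In this case $M(n,d')\approx M(n,d)$ by~\eqref{eq:M}.

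Every sequence of parameters has a subsequence on which $d=O(nT)$ or $nT=o(d)$. This proves the lower bound in the first assertion, and the upper bound is trivial.
\end{proof}

\section{The Error Propagation of Constrained Codes}\label{sec:prop}
A common way to combine the two kinds of coding is to apply an error-correcting code first and a constrained encoder second. The constrained decoder then acts on a noisy word and may multiply its errors~\cite{MRS98}. This section measures the effect for rank modulation. We use the inversion distance, which models exchanges of adjacent charge levels~\cite{JSB10,BY14}.

\begin{definition}
An \textbf{encoder} into $X\subseteq S_n$ is an injection $f:S_m\to X$. Its \textbf{error propagation} is
$$\lambda(f)=\max_{\pi\ne\pi'}\frac{d_I(\pi,\pi')}{d_I(f(\pi),f(\pi'))}.$$
The minimum of $\lambda(f)$ over all such encoders is denoted by $\Lambda(X,m)$.
\end{definition}

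If $f(\pi)$ suffers $t$ errors, then decoding to a nearest codeword returns a permutation within distance $2\lambda(f)t$ of $\pi$. No decoder can guarantee a factor smaller than $\lambda(f)$, since the errors may turn $f(\pi)$ into $f(\pi')$. For $m=\lceil Rn\rceil$, the rate $\log m!/\log n!$ tends to $R$.

Our encoders pass through vectors over a fixed alphabet. Inversion vectors give a distance-nondecreasing map from vectors to permutations~\cite{JSB10}, see also~\cite{MBZ13}, but their coordinates have unequal ranges. The next lemma equalizes the ranges.

\begin{lemma}\label{lem:grid}
For $p\ge7$ and $q=\lfloor p/7\rfloor$ there is a map $g_p:\Z{q}^p\to S_p$ such that $d_I(g_p(x),g_p(x'))\ge\|x-x'\|$ for all $x,x'$.
\end{lemma}
\begin{proof}
Let $v_i(\sigma)=|\{j<i:\sigma(j)>\sigma(i)\}|$. The map $\sigma\mapsto v(\sigma)$ is a bijection from $S_p$ to $\Z{1}\times\cdots\times\Z{p}$, and $\|v(\sigma)-v(\pi)\|\le d_I(\sigma,\pi)$. We define $g_p(x)$ by its vector $v$.

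For $i<q$, let $v_i=x_i\bmod i$, and write the quotient $\lfloor x_i/i\rfloor$ with $\lceil\log(q/i)\rceil$ bits. The total number of bits is at most $q+\log(q^q/q!)<3q$, so each bit can be assigned its own index $j>4q$. For $j\ge q$, let $v_j=x_j+3q\beta_j$, where $\beta_j$ is the bit assigned to $j$, or $0$ if there is none. Then $v_j\in\Z{j}$.

Compare two vectors $x,x'$. If $\beta_j=\beta_j'$, then $|v_j-v_j'|=|x_j-x_j'|$. Otherwise $|v_j-v_j'|\ge|x_j-x_j'|+q$. For $i<q$, if the two quotients agree then $|v_i-v_i'|=|x_i-x_i'|$. If they do not, then one of their bits differs, and the surplus $q$ at its index covers $|x_i-x_i'|$.
\end{proof}

The lower bounds follow from a packing argument at a suitably chosen scale $a$.

\begin{lemma}\label{lem:prop}
Let $n\ge6$, $m\ge n/2$ and $a\in[n]$. Every encoder $f:S_m\to X$ satisfies $\lambda(f)\ge1/5$ and
$$\lambda(f)\ge2^{-14}\,\frac na\,N_a(X)^{-1/m}.$$
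\end{lemma}
\begin{proof}
Let $\lambda=\lambda(f)$. Comparing diameters gives $\lambda\ge\binom m2/\binom n2\ge1/5$. The encoder maps a code with distance $\lambda na$ to a code with distance $na$, so $M(m,\lambda na)\le N_a(X)$ by Lemma~\ref{lem:tools}(1). Since $\lceil\lambda na/m\rceil\le2\lambda a+1\le7\lambda a$, inequality~\eqref{eq:M} gives $M(m,\lambda na)\ge(n/(2^{14}\lambda a))^m$.
\end{proof}

\begin{theorem}\label{th:propB}
There is an absolute constant $c>0$ with the following property. Fix $1/2\le R<1$ and let $k=o(n)$. Then for all large $n$,
$$\frac c{1-R}\le\Lambda(B_{n,k},\lceil Rn\rceil)\le\frac{28}{1-R}.$$
\end{theorem}
\begin{proof}
Let $\eta=1-R$ and $m=\lceil Rn\rceil$. We first construct an encoder into $B_{n,1}$. Set
$$\ell=\lceil3/\eta\rceil,\quad p=2\lfloor n/(2\ell)\rfloor,\quad q=\lfloor p/7\rfloor,\quad u=\lceil m/q\rceil.$$
For large $n$ we have $u\le8\ell\le28/\eta$ and $\ell u^\ell\le q$.

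Given $\pi\in S_m$, write $\pi(i)-1=uz_i+t_i$ with $z_i\in\Z{q}$ and $t_i\in\Z{u}$. Divide the residues $t_i$ into $\lceil m/\ell\rceil$ groups of at most $\ell$. Read each group as a number in base $u$, and multiply this number by $\ell$. Together with the $z_i$, this gives $m+\lceil m/\ell\rceil\le(\ell-1)p$ symbols of $\Z{q}$. Pad them with zeros to a vector $y$ of length $(\ell-1)p$. A group on which two messages differ contributes at most $\ell u$ to $\|t-t'\|$ and at least $\ell$ to $\|y-y'\|$. Therefore,
$$d_I(\pi,\pi')\le\|\pi-\pi'\|\le u\|y-y'\|.$$

Cut $y$ into $\ell-1$ parts of length $p$, and apply $g_p$ to obtain $\tau_1,\ldots,\tau_{\ell-1}\in S_p$. Let $f(\pi)$ be given by Construction~\ref{con:asym} with $2r=p$, $n'=\ell p$, the identity as $\rho$, and
$$I_j=\{sp+\tau_s(j):s\in[\ell-1]\}.$$
The cell that holds $sp+\tau_s(j)$ depends only on $s$ and $j$. Hence
$$d_I(f(\pi),f(\pi'))\ge\sum_s d_I(\tau_s,\tau_s')\ge\|y-y'\|,$$
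so $f$ is injective and $\lambda(f)\le u$.

We turn to the lower bound. If $45\eta>1$, it follows from $\lambda(f)\ge1/5$, so assume that $45\eta\le1$. Let $a=\lfloor ne^{-1/\eta}/3\rfloor$. For large $n$ we have $k\le a$ and $n/a\le4e^{1/\eta}$. Since $\ln(n/(3a))\ge1/\eta\ge45$, Lemma~\ref{lem:count} gives $|B_{n,3a}|\le n!(6\eta)^n$. By~\eqref{eq:thick} and~\eqref{eq:h},
$$N_a(B_{n,k})\le(45\eta n/a)^n.$$
As $1\le n/m\le1+2\eta$, it follows that
$$N_a(B_{n,k})^{1/m}\le45\eta\,\frac na\,(4e^{1/\eta})^{2\eta}\le180e^2\eta\,\frac na.$$
Lemma~\ref{lem:prop} now gives $\lambda(f)\ge2^{-14}/(180e^2\eta)$.
\end{proof}

Since $S_m$ embeds isometrically in $S_{m+1}$, the quantity $\Lambda(X,m)$ is nondecreasing in $m$. This gives the following.

\begin{cor}
If $k=o(n)$, then the error propagation of every sequence of encoders into $B_{n,k}$ with $m/n\to1$ tends to infinity.
\end{cor}

We now consider the two-neighbor constraint. For $m\le n/2$, map $\pi$ to $\pi*\pi$ followed by the remaining ranks in increasing order. This shows that $\Lambda(A_{n,1},m)\le1$. Higher rates must also use the differences inside the pairs. Our encoder stores the high-order digits of the message in the choice of a rank class, and the low-order digits inside that class.

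We use the following \emph{repacking} operation. Suppose that $p\alpha\le p'\beta$. Given $p$ symbols of $\alpha$ bits, concatenate them, pad with zeros, and cut the result into $p'$ symbols of $\beta$ bits. A new symbol overlaps at most $\beta/\alpha+2$ old ones, so Hamming distances shrink by at most this factor.

\begin{lemma}\label{lem:coarse}
Let $r<m\le2r$, let $\alpha,b$ be positive integers, and let $\beta=\lceil(m-r)\alpha/r\rceil$. Suppose that
\begin{equation}\label{eq:fit}
2^{\alpha+\beta+9}\,b\le\lfloor r/7\rfloor.
\end{equation}
Then there is a map $\Gamma$ from $\Z{2^\alpha}^m$ to the rank classes of width $b$ in $S_r$ such that, for $z\ne z'$, the inversion distance between $\Gamma(z)$ and $\Gamma(z')$ is at least $b(\|z-z'\|+m)/6$.
\end{lemma}
\begin{proof}
Repack the last $m-r$ symbols of $z$ into $w\in\Z{2^\beta}^r$, and let $y_i=z_i+2^{\alpha+1}w_i$ for $i\in[r]$. We always have $|y_i-y_i'|\ge|z_i-z_i'|$, and $|y_i-y_i'|\ge2^\alpha$ if $w_i\ne w_i'$. Since $\beta\le\alpha$, repacking shrinks Hamming distances by a factor of at most $3$. Hence $\|z-z'\|\le4\|y-y'\|$.

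Next, assign to each $y$ a vector $\xi(y)\in\Z{64}^r$ such that $\|\xi(y)-\xi(y')\|>r$ whenever $0<\|y-y'\|\le r$. A ball of radius $r$ in $\mathbb Z^r$ has at most $\binom{3r}r<8^r$ points. Thus fewer than $64^r$ values are forbidden at each step, and a greedy assignment succeeds.

Let $x=128y+\xi(y)$. Each $|x_i-x_i'|$ is at least $|y_i-y_i'|$ and at least $|\xi(y)_i-\xi(y')_i|$. So, for $z\ne z'$,
$$\|x-x'\|\ge\max\{r,\|y-y'\|\}\ge(\|z-z'\|+m)/6.$$
The entries of $x$ are less than $2^{\alpha+\beta+8}$, so $g_r(2bx)$ is defined by~\eqref{eq:fit}. Let $\Gamma(z)$ be its rank class. A class has diameter at most $rb/2$. Hence the distance between $\Gamma(z)$ and $\Gamma(z')$ is at least $2b\|x-x'\|-rb\ge b\|x-x'\|$.
\end{proof}

\begin{theorem}\label{th:propA}
Fix $0<\epsilon<1$ and $1/2<R<(1+\epsilon)/2$, and let $k=\lceil n^\epsilon\rceil$. Then
$$\Lambda(A_{n,k},\lceil Rn\rceil)=\Theta\Big(n^{(1-\epsilon)(1-\frac1{2R})}\Big),$$
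where the implied constants depend on $\epsilon$ and $R$.
\end{theorem}
\begin{proof}
Let $m=\lceil Rn\rceil$, $r=\lfloor n/2\rfloor$, $b=\lceil k/2\rceil$ and $L=(n/k)^{1-1/(2R)}$. We first construct an encoder with $\lambda(f)=O(L)$.

Let $\alpha$ be the largest integer that satisfies~\eqref{eq:fit}. Since $\alpha+\beta=\alpha m/r+O(1)$, we have $2^\alpha=\Theta((n/k)^{1/(2R)})$. Set
$$u=\lceil m/2^\alpha\rceil,\quad\gamma=\lfloor\log\lfloor b/7\rfloor\rfloor,\quad\delta=\lceil\log u\rceil-\gamma.$$
Then $u=\Theta(kL)$ and $2^\delta=\Theta(L)$. Let $N=2b\lfloor r/b\rfloor=n-o(n)$. We have
\begin{align*}
m\delta&=((1-\epsilon)(R-\tfrac12)+o(1))\,n\log n,\\
(N-m)\gamma&=(\epsilon(1-R)+o(1))\,n\log n.
\end{align*}
The condition $R<(1+\epsilon)/2$ therefore gives $m\delta\le(N-m)\gamma$ for large $n$.

Given $\pi\in S_m$, write $\pi(i)-1=uz_i+t_i$ with $z_i\in\Z{2^\alpha}$ and $t_i\in\Z{u}$. Write each $t_i$ with $\gamma+\delta$ bits. Keep its $\gamma$ most significant bits as one symbol, and repack the $m$ remaining strings of $\delta$ bits into $N-m$ symbols of $\gamma$ bits. This gives a vector $s\in\Z{2^\gamma}^N$. For any two messages,
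\begin{equation}\label{eq:fine}
\|t-t'\|\le2^\delta(\gamma/\delta+2)\|s-s'\|=O(L)\,\|s-s'\|.
\end{equation}

Cut $s$ into $2\lfloor r/b\rfloor$ parts of length $b$ and apply $g_b$ to each part. The class $\Gamma(z)$ divides $[r]$ into $\lfloor r/b\rfloor$ groups of $b$ cells and possibly one smaller group. A member of the class is specified by the order inside each group. Use the $2\lfloor r/b\rfloor$ permutations as these orders, with the smaller group in increasing order, to specify two members $\tau_1,\tau_2\in\Gamma(z)$. Let $f(\pi)=\tau_1*\tau_2$, with $n$ appended if $n$ is odd. By Lemma~\ref{lem:pairs}, $f(\pi)\in A_{n,k}$. Looking at the odd and the even cells separately, we get
$$d_I(f(\pi),f(\pi'))\ge d_I(\tau_1,\tau_1')+d_I(\tau_2,\tau_2').$$

If $z\ne z'$, then by Lemma~\ref{lem:coarse} the right-hand side is at least
$$\frac b6(\|z-z'\|+m)\ge\frac b{6u}\|\pi-\pi'\|.$$
If $z=z'$, the two messages use the same groups. Then the right-hand side is at least $\|s-s'\|$ by Lemma~\ref{lem:grid}, while $\|\pi-\pi'\|=\|t-t'\|$ is bounded by~\eqref{eq:fine}. In both cases $\|\pi-\pi'\|\le O(L)\,d_I(f(\pi),f(\pi'))$. Thus $f$ is injective, and $\lambda(f)=O(L)$ by~\eqref{eq:DG}.

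For the lower bound we count the rank classes of width $k$ that meet $A_{n,k}$, following the count of $A_{n,k}$ in~\cite[Lemma~3]{BY14}. There are at most $2^n$ choices for the set of leaders. The entry of $Q_k(\sigma)$ at a leader has at most $2n/k$ options, and every other entry differs from the preceding one by at most $1$. Thus, for large $n$,
$$N_k(A_{n,k})\le6^n(2n/k)^{n/2+1}\le9^n(n/k)^{n/2}.$$
Lemma~\ref{lem:prop} with $a=k$ gives $\lambda(f)\ge2^{-14}L/81$ for every encoder $f$.
\end{proof}

\begin{cor}
Let $k=\lceil n^\epsilon\rceil$ with $0<\epsilon<1$. The largest asymptotic rate of encoders into $A_{n,k}$ with bounded error propagation is $1/2$, whereas the capacity of the constraint is $(1+\epsilon)/2$.
\end{cor}

\end{document}
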